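# Posterior Recovery for Bayes-Filtered Transformers at the Sharp Log-Loss Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-filtered transformer is trained by log-loss to approximate a Bayesian posterior predictive distribution. Existing methods for extracting its epistemic uncertainty require the trained network to update almost exactly as a Bayesian would. We show that small excess log-loss is enough, and we determine how small it must be. Under a tail condition and a spectral condition on the Bayesian model, the entire joint posterior of finitely many conditional probabilities can be recovered whenever the excess log-loss is small relative to the scale of the posterior variance. The procedure uses $O(n)$ forward passes on subsets of the observed context. It simulates no data and does not estimate a contraction rate. The network need not satisfy any martingale condition, and the posterior need not be Gaussian. Over all priors on a Hölder ball, where the variance has scale $n^{-\gamma}$, recovery is possible if and only if the excess log-loss is $o(n^{-\gamma})$. Predictive Monte Carlo and the variance estimator of the predictive CLT can both fail at polynomially smaller losses.

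## 1 Introduction

A *Bayes-filtered transformer* (BFT) learns, from synthetic datasets drawn under a prior, to predict a label from a context of labelled rows. Prior-data fitted networks such as TabPFN are the main examples [1, 2]. The output mixes **aleatoric** uncertainty, which is noise in the label, with **epistemic** uncertainty, which is the posterior spread of the latent conditional law $\tilde P$.

Fortini, Ng, Petrone, Rousseau and Wei [3] proposed to read the epistemic part from the volatility of the predictions along the observed context. Their predictive central limit theorem (CLT) requires *signed conditions* on the drift of the network, and a known rate $\gamma$. They name the diagnosis of these conditions and the estimation of $\gamma$ as the main open problems. Behind both lies a more basic question. Training controls only the log-loss, so how well must a network be trained before its predictions reveal the posterior?

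A coin with unknown bias $\tilde\theta$ shows the difficulty. The Bayesian prediction $g_k$ moves by about $1/k$ per flip, while the posterior has width about $k^{-1/2}$. A network error of size $k^{-3/4}$ is therefore harmless for prediction, yet much larger than a single update. Blocks of flips avoid this problem. If $\bar Y$ is the mean of the next $m$ flips, then for every prior and every $m$,

$$\mathbb E[(g_{k+m}-g_k)(\bar Y-g_k)\mid Y_{1:k}]=\operatorname{Var}(\tilde\theta\mid Y_{1:k}).$$

When $m$ is a small fixed fraction of $k$, the block update dominates the network error. Averaging over blocks then estimates the posterior variance. The covariation of that variance with $\bar Y$ gives the third cumulant, and so on.

**The supervised setting.** With continuous covariates there are no labels at the test point, so $\bar Y$ is unavailable. We must find the rows that are informative about that point, without knowing the prior or any geometry on the covariates. We show that the network supplies this information. The update caused by each row is averaged over random contexts. Bessel's inequality then bounds the *total* error of order $n$ averaged updates by the error of a *single* prediction. The principal components of these updates give the weights that replace $\bar Y$.

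**Contributions.**

- **Posterior recovery from log-loss** (Theorems 5.1 and 5.2). We recover every posterior cumulant and the joint posterior law. The only assumption on the network is a bound on its excess log-loss.
- **A sharp threshold** (Theorem 6.1). Above this bound, no procedure recovers even the variance uniformly over priors, whatever access it has to the network.
- **Separation from existing methods** (Proposition 6.2). Three existing methods can fail far below the threshold.

**Outline.** Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 describes the procedure. Section 5 states its guarantees, and Section 6 shows that the threshold is sharp. The proofs are in the appendices.

## 2 Background

**The Bayesian model.** Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. The prior is the law of a random probability kernel $\tilde P$ from $\mathcal X$ to $\mathcal Y$. Given $\tilde P$, the rows $Z_i=(X_i,Y_i)$ are i.i.d., with $X_i\sim\nu$ and $Y_i\sim\tilde P(X_i,\cdot)$. The covariate law $\nu$ is fixed and may be unknown. The posterior predictive is $P_k(x,A)=\mathbb E[\tilde P(x,A)\mid Z_{1:k}]$. Throughout, $X\sim\nu$ is an independent covariate.

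**The network.** A network is any measurable rule $Q$ that maps a context and a query $x$ to a distribution on $\mathcal Y$. We write $Q_k(x,\cdot)$ for its output on $Z_{1:k}$. A forward pass evaluates one context at a batch of queries. The excess log-loss and its average over lengths are

$$\mathcal E_k=\mathbb E\,\mathrm{KL}\big(P_k(X,\cdot)\,\|\,Q_k(X,\cdot)\big),\qquad \bar{\mathcal E}_n=\frac1n\sum_{k=n}^{3n}\mathcal E_k .$$

This is the part of the loss that training can reduce. It is called the amortization error in [4].

**The target.** Fix events $A_1,\dots,A_p$. The test covariates $\mathbf X^*=(X_1^*,\dots,X_p^*)$ are independent of $\tilde P$ and the rows. Each has law $\nu$, but their joint law is arbitrary, so they may be close or equal. Let $\Pi_k$ be the law of

$$\tilde{\mathbf P}=\big(\tilde P(X_t^*,A_t)\big)_{t=1}^p$$

given $(Z_{1:k},\mathbf X^*)$. Its cumulants are $\kappa_\alpha(k)$, indexed by multi-indices $\alpha$, and its covariance matrix is $\Sigma_k$. The diagonal of $\Sigma_k$ is the epistemic variance. Subtracting it from $P_k(1-P_k)$ gives the aleatoric variance.

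When a single event $A$ is under discussion, we write

$$f=\tilde P(\cdot,A),\qquad g_k=P_k(\cdot,A),\qquad q_k=Q_k(\cdot,A),\qquad \Delta_k=g_k-g_{k-1}.$$

The posterior covariance operator $C_k$ on $L^2(\nu)$ has kernel $\operatorname{Cov}(f(x),f(x')\mid Z_{1:k})$.

## 3 Related Work

Predictive CLTs give a Gaussian approximation to the posterior under martingale or near-martingale conditions on the rule [3, 5, 6]. Predictive Monte Carlo instead simulates future rows [7, 8], and has been applied to BFTs in [9, 10]. These works target the limit of the network's own simulated predictions. We target the posterior under the training prior, which exists whether or not that limit does. The two agree for an ideal BFT. Log-loss guarantees for simulation, as in [11], sum the excess losses along the rollout. They thus require an excess of $o(1/n)$ per step over a rollout of length comparable to $n$.

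The closest recent work is by Strebl and Jahn [12]. Extending an identity of Johnson et al. [13], they obtain the posterior covariance exactly by appending one row at the query covariate. Their method tolerates label-independent drift, but needs the network's response to that label to be Bayesian. We use their identity, equation (A.4) below, only for the ideal rule. We know of no earlier result that recovers the posterior variance, or the posterior law, in this generality at the log-loss threshold of Section 6.

Several ingredients are borrowed. Averaged updates are the data Banzhaf values of [14]. Coarse sampling is a standard remedy for noise in realised volatility [15]. The passage from one cumulant to the next by tilting underlies linear response [16] and stochastic localisation [17]. Averaging over the sample size to control a posterior is the device of the pinning lemma [18]. Our lower bound hides random signs in small cells, as in [19].

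## 4 Methodology

We define estimates $\hat\kappa_\alpha(k)$ from $Z_{1:k}$ and $\mathbf X^*$ by recursion on the order $|\alpha|$. With $e_t$ the $t$-th unit multi-index, the recursion starts at

$$\hat\kappa_{e_t}(k)=Q_k(X_t^*,A_t).$$

Each further order has its own tuning constants $\delta,\tau,h\in(0,1]$ and $J\in\mathbb N$. Put

$$b=\lceil\delta n\rceil,\qquad m=\lceil hn\rceil,\qquad k_j=k-(J-j)m\quad(0\le j\le J),\qquad a=k_0-b .$$

The rows $B=\{a+1,\dots,k_0\}$ form the *probe block*. The rows $k_{j-1}+1,\dots,k_j$ form the $j$-th *measurement block*. To define $\hat\kappa_{\alpha+e_t}$, take $A=A_t$ and $X^*=X_t^*$. If a multi-index can be written in this form in several ways, fix one.

**Step 1: averaged updates.** For $S\subseteq B$, let $q_S$ be the prediction from rows $\{1,\dots,a\}\cup S$, listed in their original order. Let $\chi_i(S)=1$ if $i\in S$, and $\chi_i(S)=-1$ otherwise. Draw independent uniform subsets $S_1,\dots,S_n$ of $B$ and set

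$$\hat\Delta_i=\frac2n\sum_{l=1}^n\chi_i(S_l)\,(q_{S_l}-q_\emptyset),\qquad i\in B .$$

**Step 2: weighted residuals.** Let $(x_1,y_1),\dots,(x_m,y_m)$ be the $j$-th measurement block, and let $x_0=X^*$. For a function $u$, write

$$[u]=(m+1)^{-1/2}\big(u(x_0),\dots,u(x_m)\big)^\top .$$

Let $K$ be the orthogonal projection onto the eigenvectors of $\Gamma=\sum_{i\in B}[\hat\Delta_i][\hat\Delta_i]^\top$ with eigenvalue above $\tau/n$. Set

$$T_j=\sum_{i=1}^mK_{0i}\,\big(\mathbf 1_A(y_i)-q_{k_0}(x_i)\big).$$

This is the supervised analogue of $\bar Y-g_k$.

**Step 3: covariation.** Set

$$\hat\kappa_{\alpha+e_t}(k)=\frac1J\sum_{j=1}^J\big(\hat\kappa_\alpha(k_j)-\hat\kappa_\alpha(k_{j-1})\big)\,T_j .\tag{1}$$

The estimates of order two form the matrix $\hat\Sigma_k$. If they share the subsets $S_l$, they cost $n+J+2$ forward passes in total.

**Step 4: from cumulants to a law.** Call a law on $\mathbb R^p$ *standardised* if it has mean zero and $\mathbb E|V|^2=1$. Fix an order $R$ and put $\hat\sigma^2=\max(\operatorname{tr}\hat\Sigma_k,0)$. Choose a standardised law $\hat G$ whose cumulants of orders $2$ to $R$ are closest in maximum norm to $\hat\kappa_\alpha(k)/\hat\sigma^{|\alpha|}$, up to an additive $1/R$. The choice can be made measurably from a countable dense set of candidates.

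The output $\hat\Pi_k$ is the law of $(Q_k(X_t^*,A_t))_t+\hat\sigma V$ with $V\sim\hat G$. It is a point mass if $\hat\sigma=0$.

Every context used is a subset of the observed rows, chosen independently of their values. No query row belongs to its own context. These are exactly the inputs that the training loss controls.

## 5 Posterior Recovery for Supervised Settings

### 5.1 Cumulants

Let $s>0$, and let $\rho:(0,1]\to(0,\infty)$ satisfy $\rho(\theta)\to0$ as $\theta\to0$. We impose two conditions on the Bayesian model, at the single sample size $n$ and for each of the events $A_1,\dots,A_p$.

**(i)** $\mathbb E\exp\big(|f(X)-g_n(X)|/s\big)\le2$.

**(ii)** The eigenvalues $\lambda_j$ of $C_n$ satisfy $\mathbb E\sum_j\min(\lambda_j,\theta/n)\le\rho(\theta)s^2$ for $1/n\le\theta\le1$.

Condition (i) defines the scale $s$ of the posterior. Condition (ii) says that little variance lies in directions too weak for a sample of comparable size to detect.

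The third condition is the only one that involves the network.

**(iii)** $\bar{\mathcal E}_n\le\varepsilon s^2$, $\ s\le\varepsilon$ and $n\ge1/\varepsilon$.

As in training, the context length is random. We take $N$ uniform on $\{2n+1,\dots,3n\}$, independently of everything else. Probabilities are over $N$, the prior, the rows, the test covariates and the random subsets.

**Theorem 5.1.** *Fix $p$, $\rho$, an order $r$ and $\eta\in(0,1/2]$. There exist tuning constants, $\varepsilon>0$ and $L<\infty$, depending only on $(p,\rho,r,\eta)$, with the following property. For every prior, covariate law and network satisfying (i)–(iii),*

$$\mathbb P\Big(\max_{|\alpha|=r}|\hat\kappa_\alpha(N)-\kappa_\alpha(N)|>\eta s^r\Big)\le\eta ,$$

*and the estimates use at most $Ln$ forward passes. If $\rho(\theta)\le c_1\theta^{c_2}$ with $c_1,c_2>0$, one may take $\varepsilon=\eta^c$ and $L=\eta^{-c}$ for some $c=c(p,r,c_1,c_2)$.*

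### 5.2 The posterior law

Let $W_1$ denote the Wasserstein distance of order one.

**Theorem 5.2.** *Fix $p$, $\rho$ and $\eta\in(0,1/2]$. There exist tuning constants, $\varepsilon>0$ and $L<\infty$, depending only on $(p,\rho,\eta)$, with the following property. Under (i)–(iii), with probability at least $1-\eta$,*

$$W_1(\hat\Pi_N,\Pi_N)\le\eta s\qquad\text{and}\qquad\max_{t,t'}\big|(\hat\Sigma_N-\Sigma_N)_{tt'}\big|\le\eta s^2 .$$

*The procedure uses at most $Ln$ forward passes.*

The procedure is not given $s$, $\nu$ or the prior. The theorem also yields credible sets. On the stated event, any set of $\hat\Pi_N$-mass $\pi$, enlarged by $\sqrt\eta\,s$, has posterior mass at least $\pi-\sqrt\eta$. This follows from Markov's inequality under an optimal coupling.

**Checking the conditions.** Conditions (i) and (ii) can be verified without reference to the network. Let $\mathcal H$ be the set of functions from $[0,1]^d$ to $[0,1]$ whose Hölder norm of order $\beta>0$ is at most a fixed radius $L_0\ge1$. Put $\gamma=2\beta/(2\beta+d)$.

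**Proposition 5.3.** *Conditions (i) and (ii) hold in the following cases, with $C$ independent of $n$ and of the prior.*

*(a) The prior on $f$ is any law on $\mathcal H$, and $\nu$ has a density bounded above and away from zero. Here $s^2=Cn^{-\gamma}$ and $\rho(\theta)=C\theta^\gamma$.*

*(b) We have $f=f_\vartheta$, with $\vartheta$ in a convex set $\Theta\subseteq\mathbb R^d$ and the first two derivatives in $\vartheta$ uniformly bounded. Some $\Theta$-valued estimator satisfies $\mathbb E\exp(c\sqrt n\,|\hat\vartheta-\vartheta|)\le2$ for a fixed $c>0$. Here $s^2=C/n$ and $\rho(\theta)=C\theta$.*

In (a), the tuning depends on $\gamma$ only through the envelope $\rho$, so the exact exponent is not needed. The proofs of both theorems also apply unchanged after conditioning on an event determined by $Z_{1:n}$. For a mixture prior, the scale $s$ may therefore depend on the component that the data identify.

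## 6 Sharpness of the Threshold

In this section the labels are binary, $p=1$, $A=\{1\}$, and $\nu$ is uniform on $[0,1]^d$. Let $\mathcal M_n(u)$ be the set of pairs consisting of a prior on $\mathcal H$ and a network with $\bar{\mathcal E}_n\le u\,n^{-\gamma}$.

**Theorem 6.1.** *There is $c>0$ such that the following holds for all $n$ and all $u\in(0,1]$. Any estimators based on $Z_{1:N}$, $X^*$ and complete knowledge of $Q$ and $\nu$ satisfy*

$$\sup_{\mathcal M_n(u)}\mathbb P\big(W_1(\hat\Pi,\Pi_N)\ge c\,u^{1/4}n^{-\gamma/2}\big)\ge c,\qquad
\sup_{\mathcal M_n(u)}\mathbb P\big(|\hat\Sigma-\Sigma_N|\ge c\,u^{1/2}n^{-\gamma}\big)\ge c .$$

*Consequently, the posterior can be recovered with error $o_{\mathbb P}(n^{-\gamma/2})$, uniformly over $\mathcal M_n(u_n)$, if and only if $u_n\to0$. The same holds for the epistemic variance with error $o_{\mathbb P}(n^{-\gamma})$.*

The proof also shows that condition (ii) cannot be dropped, however small a positive bound is placed on the excess loss.

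**Proposition 6.2.** *Take any prior on $\mathcal H$ under which $1/4\le f\le3/4$, and $f=1/2$ on a fixed set $\mathcal X_0$ with $\nu(\mathcal X_0)=1/2$. There are three permutation-invariant networks with the following properties.*

*(a) For the first, $\mathcal E_k=O(k^{-1-\gamma}\log k)$. For every choice of exponent $\gamma'\in(0,1]$, the variance estimate of [3],*

$$\frac1{\gamma'}\sum_{k\le n}(k/n)^{1+\gamma'}\big(q_k(X^*)-q_{k-1}(X^*)\big)^2,$$

*exceeds $c\,n^{-\gamma}\log n$ with probability tending to one. The posterior variance is $O_{\mathbb P}(n^{-\gamma})$.*

*(b) For the second, $\mathcal E_k=O(k^{-1}\log^2k)$. Run predictive Monte Carlo from length $n$ to any length $n'\ge2n$, with covariates drawn from the true $\nu$. With probability tending to one, it returns the impossible value $1/8$ at every $x\notin\mathcal X_0$.*

*(c) For the third, $\mathcal E_k=0$, and the look-ahead variance of [12, 13] is identically zero.*

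All three networks have $\bar{\mathcal E}_n=o(n^{-\gamma})$, so Theorem 5.2 recovers the posterior from each of them. They are worst-case constructions. They show what log-loss can guarantee for each method, and do not describe any particular trained model.

## 7 Conclusion

**Summary.** Under (i) and (ii), a network reveals the posterior of its training prior once its excess log-loss is small relative to the scale of the posterior variance. The observed context suffices. Neither the signed conditions nor an estimate of $\gamma$ is needed, and the threshold cannot be improved.

**Limitations.** The guarantees hold on average under the training prior, and are not frequentist guarantees at a fixed law. We assume that the covariates carry no information about $\tilde P$, which fails for some structural causal priors. The threshold is sharp, but the polynomial rates in Theorems 5.1 and 6.1 are not matched. The constants deteriorate quickly with the cumulant order. We report no experiments and do not claim that a current foundation model satisfies (iii).

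**Outlook.** The natural next problems are informative covariates, the optimal rate below the threshold, and data-driven tuning of $\hat\Sigma_N$.

## Appendix A. Proof preliminaries

Through Appendix B.5 we assume (i)–(iii) with $\varepsilon\le1$. The symbol $\lesssim$ hides constants that depend only on $p$ and the cumulant order. We take $\delta,\tau,h\in[1/n,1]$ with $Jh\le1$. The number $\theta\in[1/n,1]$ is a parameter of the analysis only.

We write $\|\cdot\|$ for the $L^2(\nu)$ or Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The operator $u\otimes w$ has kernel $u(x)w(x')$.

### A.1 Basic bounds

The law of total covariance gives $\mathbb E[C_{k'}\mid Z_{1:k}]\preceq C_k$ for $k'\ge k$. By (i) and Jensen's inequality, for $k\ge n$,

$$\mathbb E|f(X)-g_k(X)|^r\le2^rr!\,s^r,\qquad\mathbb E\operatorname{tr}C_k\le2s^2.\tag{A.1}$$

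Pinsker's inequality and (iii) give

$$\frac1n\sum_{k=n}^{3n}\mathbb E\|q_k-g_k\|^2\le\varepsilon s^2.\tag{A.2}$$

If $u_k\ge0$ is nonincreasing, then $\sum_{k\ge n}(u_k-u_{k+\ell})\le\ell u_n$. Hence a Hilbert-valued martingale $M_k=\mathbb E[\phi\mid\mathcal F_k]$ satisfies

$$\frac1n\sum_{k\ge n}\mathbb E\|M_{k+\ell}-M_k\|^2\le\frac\ell n\,\mathbb E\|\phi-M_n\|^2.\tag{A.3}$$

Next we have the look-ahead identity

$$\mathbb E\big[\Delta_{k+1}(x)\,\mathbf 1_A(Y_{k+1})\mid Z_{1:k},X_{k+1}\big]=C_k(x,X_{k+1}).\tag{A.4}$$

Indeed, the tower property lets us replace $g_{k+1}(x)$ by $f(x)$, and then $\mathbf 1_A(Y_{k+1})$ by $f(X_{k+1})$. Squaring (A.4) and using Jensen's inequality and (A.3) gives

$$\frac1n\sum_{k\ge n}\mathbb E\operatorname{tr}C_k^2\le\frac1n\sum_{k\ge n}\mathbb E\|\Delta_{k+1}\|^2\le\frac{2s^2}n.\tag{A.5}$$

Let $H_\theta$ be the projection onto the eigenfunctions $\psi_j$ of $C_n$ with $\lambda_j>\theta/n$. Let $D_\theta\le n/\theta$ be its rank. Condition (ii) reads

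$$\mathbb E\big[\theta D_\theta/n+\operatorname{tr}((I-H_\theta)C_n)\big]\le\rho(\theta)s^2.\tag{A.6}$$

The projection $H_\theta$ is determined by $Z_{1:n}$. So for $k\ge n$,

$$\mathbb E\|C_k(I-H_\theta)\|_1\le\big(\mathbb E\operatorname{tr}C_k\cdot\mathbb E\operatorname{tr}((I-H_\theta)C_k)\big)^{1/2}\le\sqrt{2\rho(\theta)}\,s^2.\tag{A.7}$$

Put $d_\theta(x)=\|H_\theta(x,\cdot)\|^2=\sum_{\lambda_j>\theta/n}\psi_j(x)^2$. The Karhunen–Loève expansion gives $d_\theta(x)\le(n/\theta)\operatorname{Var}(f(x)\mid Z_{1:n})$ for almost every $x$. Therefore

$$\mathbb ED_\theta=\mathbb Ed_\theta(X)\le2ns^2/\theta,\qquad\mathbb Ed_\theta(X)^2\lesssim n^2s^4/\theta^2.\tag{A.8}$$

### A.2 Stability of the posterior covariance

The weights of Step 2 depend on the whole probe block, whereas the averaged updates reflect posteriors given subsets of it. The next lemma connects the two.

**Lemma A.1.** *For $0\le\ell\le2\delta n$,*

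$$\frac1n\sum_{k=n}^{3n}\mathbb E\|C_{k+\ell}-C_k\|_1\lesssim s^2\big(\sqrt{\rho(\theta)}+\sqrt\delta\,\theta^{-1/4}\big).$$

*Proof.* Write $H=H_\theta$. We have $\|C_k-HC_kH\|_1\le2\|C_k(I-H)\|_1$. By (A.7), it is thus enough to treat the compressions $HC_kH$.

For $\iota>0$, regard $F_k=HC_kH+\iota H$ as a positive definite operator on the range of $H$. Put $F=F_k$, $F'=F_{k+\ell}$ and $G=F'^{1/2}-F^{1/2}$. Then

$$F'-F=GF^{1/2}+F^{1/2}G+G^2 .$$

Taking traces gives $\operatorname{tr}G^2\le\operatorname{tr}(F'-F)+2\|GF^{1/2}\|_1$. Since $\mathbb E\operatorname{tr}(F'-F)\le0$ and $GF^{1/2}=(GF^{-1/4})F^{3/4}$, we obtain

$$\mathbb E\|F'-F\|_1\le4\,\mathbb E\|GF^{1/2}\|_1\le4\big(\mathbb E\operatorname{tr}(F^{-1/2}G^2)\big)^{1/2}\big(\mathbb E\operatorname{tr}F^{3/2}\big)^{1/2}.$$

Let $u_k=\mathbb E\operatorname{tr}F_k^{1/2}$. Since $\mathbb E[F'\mid Z_{1:k}]\preceq F$,

$$0\le\mathbb E\operatorname{tr}(F^{-1/2}G^2)=\mathbb E\operatorname{tr}(F^{-1/2}F')-2u_{k+\ell}+u_k\le2(u_k-u_{k+\ell}).$$

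In particular $u_k$ is nonincreasing. The sum of these terms over $k$, divided by $n$, is therefore at most $4\delta u_n$.

Now let $\iota\to0$. The limit of $u_n$ is $\mathbb E\sum_{\lambda_j>\theta/n}\lambda_j^{1/2}\le2s^2\sqrt{n/\theta}$. Also $\operatorname{tr}F^{3/2}\le(\operatorname{tr}F\cdot\operatorname{tr}F^2)^{1/2}$. By (A.1) and (A.5), the limit of $n^{-1}\sum_{k=n}^{3n}\mathbb E\operatorname{tr}F_k^{3/2}$ is thus $\lesssim s^2/\sqrt n$. The Cauchy–Schwarz inequality over $k$ gives the term $s^2\sqrt\delta\,\theta^{-1/4}$. ∎

## Appendix B. Proofs

Define look-back lengths by $\ell_1=0$ and $\ell_{r+1}=\ell_r+Jm+b$, using the tuning of order $r+1$. For nonnegative variables $\phi_k$ attached to the estimates of order $r$ at endpoint $k$, write

$$\langle\phi\rangle=\frac1n\sum_{n+\ell_r<k\le3n}\mathbb E\phi_k .$$

This is integration against a measure of mass at most two. In this range, every context used contains $Z_{1:n}$.

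Define $g_S$ and $C_S$ from rows $\{1,\dots,a\}\cup S$. Let $\mathbb E_S$ denote averaging over a uniform $S\subseteq B$. We view $S$ as a pattern of positions in the probe block, held fixed as $k$ varies.

By exchangeability, for fixed $S$ the triple $(g_S,q_S,C_S)$ has the same joint law with $(Z_{1:a},C_{k_0})$ as the corresponding triple at length $a+|S|$. As $k$ varies, that length takes each value at most once. The bounds of Appendix A therefore apply to these subsets.

### B.1 Averaged updates factorise the covariance

For $i\in B$, put

$$\bar\Delta_i=2\,\mathbb E_S[\chi_i(S)g_S],\qquad w_i=\mathbf 1_A(Y_i)\,H_\theta(X_i,\cdot),\qquad\tilde C=\frac1b\sum_{i\in B}\bar\Delta_i\otimes w_i .$$

**Lemma B.1.** $\ \langle\|\tilde C-C_{k_0}\|_1\rangle\lesssim s^2\big(\sqrt{\rho(\theta)}+\theta^{-1}\sqrt{\delta+\varepsilon/\delta}\,\big)$.

*Proof.* We have $\bar\Delta_i=2\,\mathbb E_S[\mathbf 1\{i\notin S\}(g_{S\cup\{i\}}-g_S)]$. Hence

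$$\tilde C=\mathbb E_S\Big[\frac2b\sum_{i\in B\setminus S}F_{S,i}\Big],\qquad F_{S,i}=(g_{S\cup\{i\}}-g_S)\otimes w_i .$$

Fix $S$ and condition on rows $\{1,\dots,a\}\cup S$. The operators $F_{S,i}$ are then i.i.d., and their mean is $C_SH_\theta$ by (A.4). Split each according to whether $d_\theta(X_i)\le ns$, and centre the two parts separately.

The centred sum with $d_\theta(X_i)\le ns$ vanishes on the kernel of $H_\theta$, so its rank is at most $D_\theta$. After multiplication by $2/b$, its squared Hilbert–Schmidt norm has average at most $(4/b)(ns)(2s^2/n)$, by (A.5). Using $\|\cdot\|_1\le\sqrt{D_\theta}\,\|\cdot\|_2$ and (A.8), its average trace norm is $\lesssim s^2\sqrt{s/(\theta\delta)}$.

For the other part we use the triangle and Cauchy–Schwarz inequalities. Its average trace norm is

$$\lesssim\Big(\frac{s^2}n\Big)^{1/2}\Big(\frac{\mathbb Ed_\theta(X)^2}{ns}\Big)^{1/2}\lesssim\frac{s^2\sqrt s}\theta .$$

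It remains to compare $(2|B\setminus S|/b)\,C_SH_\theta$ with $C_{k_0}$. After averaging over $S$, replacing the scalar factor by one costs $\lesssim s^2b^{-1/2}$. Removing $H_\theta$ costs $\lesssim s^2\sqrt{\rho(\theta)}$ by (A.7). Lemma A.1, with $\ell=b-|S|$, bounds $\langle\|C_S-C_{k_0}\|_1\rangle$. The claim follows because $s\le\varepsilon$ and $1/b\le\varepsilon/\delta$. ∎

### B.2 The weighted residuals

Put $u=f-g_{k_0}$ and $\omega=\sum_{i\in B}\hat\Delta_i(X^*)^2$. Define

$$\mathsf B=\sqrt{\rho(\theta)}+\frac1\theta\sqrt{\delta+\frac{\rho(\tau)+\varepsilon}\delta}+\frac\varepsilon{\sqrt{\tau h}} .$$

**Lemma B.2.** *For each measurement block, write*

$$T_j=u(X^*)+\xi_j+\zeta_j,\qquad\zeta_j=\sum_{i=1}^mK_{0i}\big(\mathbf 1_A(y_i)-f(x_i)\big).$$

*Then*

$$\langle\xi_j^2\rangle\lesssim s^2\mathsf B,\qquad\sum_{i=0}^mK_{0i}^2\le\frac\omega{\tau h},\qquad\langle\omega\rangle\lesssim s^2 .$$

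*Proof.* **The network error.** The functions $\chi_i$ are orthonormal and have mean zero. Bessel's inequality gives, for any Hilbert-valued $\phi_S$ and any constant $\phi_0$,

$$\sum_{i\in B}\big\|\mathbb E_S[\chi_i(S)\phi_S]\big\|^2\le\mathbb E_S\|\phi_S-\phi_0\|^2.\tag{B.1}$$

Given the data, $\hat\Delta_i$ has mean $2\,\mathbb E_S[\chi_iq_S]$ and variance at most $(4/n)\,\mathbb E_S\|q_S-q_\emptyset\|^2$. By (A.2) and (A.3), $\langle\mathbb E_S\|q_S-q_\emptyset\|^2\rangle\lesssim(\varepsilon+\delta)s^2$. Sum the variances over the $b\le2\delta n$ rows, and apply (B.1) to $q_S-g_S$ for the biases. This gives

$$\Big\langle\sum_i\|\hat\Delta_i-\bar\Delta_i\|^2\Big\rangle\lesssim(\varepsilon+\delta^2)s^2.\tag{B.2}$$

Now apply (B.1) to $g_S-g_n$ and to $(I-H_\tau)(g_S-g_n)$. Jensen's inequality, (A.1) and (A.6) give

$$\Big\langle\sum_i\|\bar\Delta_i\|^2\Big\rangle\lesssim s^2,\qquad\Big\langle\sum_i\|(I-H_\tau)\bar\Delta_i\|^2\Big\rangle\lesssim\rho(\tau)s^2.\tag{B.3}$$

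Thus $\langle\omega\rangle\lesssim s^2$. Since $K\preceq n\Gamma/\tau$, we also have $\sum_iK_{0i}^2=K_{00}\le\omega/(\tau h)$.

**The projection retains the averaged updates.** The points $x_0,\dots,x_m$ are i.i.d. from $\nu$. They are independent of $\tilde P$, $Z_{1:k_0}$ and the subsets. Hence $\mathbb E\|[\phi]\|^2=\mathbb E\|\phi\|^2$ for any function $\phi$ determined by the latter variables.

Among orthogonal projections $K'$, the projection $K$ minimises

$$\operatorname{tr}((I-K')\Gamma)+(\tau/n)\operatorname{rank}K'.$$

Compare it with the projection onto $\{[\psi]:\psi\in\operatorname{range}H_\tau\}$. This yields

$$\sum_i\|(I-K)[\hat\Delta_i]\|^2\le\frac\tau nD_\tau+\sum_i\big\|[(I-H_\tau)\hat\Delta_i]\big\|^2 .$$

With (A.6), (B.2) and (B.3), it follows that

$$\Big\langle\sum_i\|(I-K)[\bar\Delta_i]\|^2\Big\rangle\lesssim\big(\rho(\tau)+\varepsilon+\delta^2\big)s^2.\tag{B.4}$$

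**The projection retains the posterior error.** For fixed functions $\phi,\psi$, we have $\mathbb E\|[\phi][\psi]^\top\|_1\le\|\phi\|\|\psi\|$. So $\phi\otimes\psi\mapsto[\phi][\psi]^\top$ extends to a linear map $F\mapsto[F]$ on trace-class operators, with $\mathbb E\|[F]\|_1\le\|F\|_1$. This map is continuous, so it commutes with the posterior expectation in $C_{k_0}=\mathbb E[u\otimes u\mid Z_{1:k_0}]$.

The matrix $K$ depends only on $Z_{1:k_0}$, the subsets and the points. Therefore

$$\begin{aligned}
\big\langle\|(I-K)[u]\|^2\big\rangle&=\big\langle\operatorname{tr}((I-K)[C_{k_0}])\big\rangle\\
&\le\big\langle\|C_{k_0}-\tilde C\|_1\big\rangle+\Big\langle\frac1b\sum_i\|(I-K)[\bar\Delta_i]\|\,\|[w_i]\|\Big\rangle .
\end{aligned}$$

By (A.8), $\langle b^{-1}\sum_i\|[w_i]\|^2\rangle\lesssim ns^2/\theta$. The Cauchy–Schwarz inequality, (B.4) and Lemma B.1 now give

$$\big\langle\|(I-K)[u]\|^2\big\rangle\lesssim s^2\mathsf B.\tag{B.5}$$

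**The remainder.** By definition,

$$\xi_j=-\Big(u(x_0)-\sum_{i=0}^mK_{0i}u(x_i)\Big)-K_{00}\,u(x_0)+\sum_{i=1}^mK_{0i}\,(g_{k_0}-q_{k_0})(x_i).$$

The construction of $K$ commutes with permutations of the exchangeable points $x_0,\dots,x_m$. So the mean square of the first term equals the left side of (B.5).

Since $0\le K_{00}\le1$, the mean square of the second term is at most

$$\langle K_{00}\rangle^{1/2}\langle u(x_0)^4\rangle^{1/2}\lesssim s^3/\sqrt{\tau h}.$$

By the same symmetry, the third term has mean square $\langle\|(K-\operatorname{diag}K)[g_{k_0}-q_{k_0}]\|^2\rangle$. This is at most $\varepsilon s^2$ by (A.2), because $-I\preceq K-\operatorname{diag}K\preceq I$. ∎

### B.3 The cumulant recursion

Put

$$\mathrm{err}_r=\max_{|\alpha|=r}\Big\langle1\wedge s^{-r}|\hat\kappa_\alpha(k)-\kappa_\alpha(k)|\Big\rangle .$$

By (A.2), $\mathrm{err}_1\lesssim\sqrt\varepsilon$.

**Lemma B.3.** *If $\mathsf B\le1$, then for every $\Lambda\ge1$,*

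$$\mathrm{err}_{r+1}\lesssim\frac1\Lambda+\Lambda^{r+1}\Big(\sqrt{\mathsf B}+\frac{J^{-1/4}+\sqrt{Jh}}\tau\Big)+\frac{\Lambda J}{\sqrt{\tau h}}\,\mathrm{err}_r .$$

*Proof.* Fix $t$ and $\alpha$ with $|\alpha|=r$. We work in units of $s$. That is, we divide $T_j,u,\xi_j,\zeta_j$ by $s$, divide $\omega$ by $s^2$, and divide cumulants of order $r$ by $s^r$.

Let $\mathcal F_k$ be generated by $Z_{1:k}$, $\mathbf X^*$ and all the random subsets. Put

$$U=\big(\tilde{\mathbf P}-\mathbb E[\tilde{\mathbf P}\mid\mathcal F_n]\big)/s,\qquad\mu_{\alpha'}(k)=\mathbb E[U^{\alpha'}\mid\mathcal F_k].$$

Let $\mu(k)$ collect these moments for $1\le|\alpha'|\le r+1$. There is a polynomial $\Phi_\alpha$ of degree at most $r$, in the moments of order at most $r$, such that $\kappa_\alpha(k)=\Phi_\alpha(\mu(k))$. When $r=1$ this holds up to an additive term independent of $k$, which cancels in (1).

Tilt the posterior by $e^{zU_t}$ and differentiate at $z=0$. This gives

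$$\Phi_{\alpha+e_t}(\mu)=\sum_{1\le|\alpha'|\le r}\frac{\partial\Phi_\alpha}{\partial\mu_{\alpha'}}(\mu)\,\big(\mu_{\alpha'+e_t}-\mu_{\alpha'}\mu_{e_t}\big).\tag{B.6}$$

Write $\mathrm D_j\mu=\mu(k_j)-\mu(k_{j-1})$ and $\Omega=\max_j|\mu(k_j)-\mu(k_0)|$. Condition (i), (A.3), Doob's inequality and Lemma B.2 give

$$\langle|\mu(k_0)|^2\rangle\lesssim1,\qquad\langle|\mathrm D_j\mu|^2\rangle\lesssim h,\qquad\langle\Omega^2\rangle\lesssim Jh,\qquad\langle T_j^2\rangle\lesssim\frac1{\tau h}.\tag{B.7}$$

Let $\mathcal A$ be the event on which

$$|\mu(k_0)|\le\Lambda,\qquad\Omega\le\Lambda\sqrt{Jh},\qquad\omega\le\Lambda,\qquad\max_j|T_j|\le\Lambda\sqrt{J/(\tau h)} .$$

Markov's inequality gives $\langle\mathbf 1_{\mathcal A^c}\rangle\lesssim1/\Lambda$. On $\mathcal A$ we transform (1) in four steps. The *cost* of a step is the average of the error it introduces on $\mathcal A$, truncated at one.

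*1. Replace estimated cumulants by true ones.* The error is at most

$$2\Lambda(\tau h)^{-1/2}\sum_{j=0}^J|\hat\kappa_\alpha(k_j)-\kappa_\alpha(k_j)| .$$

Each $k_j$ lies in the range that defines $\mathrm{err}_r$. The cost is thus $\lesssim\Lambda J(\tau h)^{-1/2}\mathrm{err}_r$.

*2. Linearise.* Replace $\Phi_\alpha(\mu(k_j))-\Phi_\alpha(\mu(k_{j-1}))$ by $\nabla\Phi_\alpha(\mu(k_0))\cdot\mathrm D_j\mu$. On $\mathcal A$ the difference is $\lesssim\Lambda^{r-1}\sqrt{Jh}\,|\mathrm D_j\mu|$. By (B.7), the cost is $\lesssim\Lambda^{r-1}\sqrt{Jh/\tau}$.

The gradient is $\lesssim\Lambda^{r-1}$ on $\mathcal A$. It remains to study $J^{-1}\sum_j\mathrm D_j\mu_{\alpha'}\,T_j$ for each $|\alpha'|\le r$.

*3. Replace each product by its conditional mean given $\mathcal F_{k_{j-1}}$.* Split $T_j$ at the level $M=J^{1/4}h^{-1/2}$. The centred products with $|T_j|\le M$ are martingale differences. Their average over $j$ has mean square $\lesssim M^2h/J=J^{-1/2}$.

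For the remaining part, comparing $|\zeta_j|$ with $|u(X^*)+\xi_j|$ shows that

$$|T_j|\,\mathbf 1\{|T_j|>M\}\le2|u(X^*)+\xi_j|+4\zeta_j^2/M .$$

Condition on $\mathcal F_{k_{j-1}}$, $\tilde P$ and the covariates of the block. Then $\zeta_j$ is a weighted sum of independent centred label errors, each bounded by one before rescaling. By Lemma B.2, its conditional fourth moment is at most $3\omega^2/(\tau h)^2$.

The event $\{\omega\le\Lambda\}$ contains $\mathcal A$ and belongs to $\mathcal F_{k_0}$, so it can be taken inside the conditional means. On this event, the centred products with $|T_j|>M$ have mean absolute value

$$\lesssim\sqrt h\,\Big(1+\frac\Lambda{\tau hM}\Big)=\sqrt h+\frac\Lambda{\tau J^{1/4}} .$$

*4. Compute the conditional means.* Since $T_j$ is $\mathcal F_{k_j}$-measurable,

$$\mathbb E[\mathrm D_j\mu_{\alpha'}\,T_j\mid\mathcal F_{k_{j-1}}]=\operatorname{Cov}(U^{\alpha'},T_j\mid\mathcal F_{k_{j-1}}).$$

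Here $T_j=U_t-\mu_{e_t}(k_0)+\xi_j+\zeta_j$. The term $\zeta_j$ contributes zero, because it has mean zero under the conditioning of step 3. The term $\xi_j$ contributes $\lesssim\sqrt{\mathsf B}$ in mean absolute value. The rest equals

$$(\mu_{\alpha'+e_t}-\mu_{\alpha'}\mu_{e_t})(k_{j-1}).$$

On $\mathcal A$ this differs from its value at $k_0$ by $\lesssim\Lambda^2\sqrt{Jh}$.

Multiply the errors of steps 3 and 4 by the bound $\Lambda^{r-1}$ on the gradient. By (B.6), the resulting main term is $\Phi_{\alpha+e_t}(\mu(k_0))$. On $\mathcal A$ it differs from $\kappa_{\alpha+e_t}(k)$ by $\lesssim\Lambda^{r+1}\sqrt{Jh}$. Adding the costs proves the lemma. ∎

### B.4 Proof of Theorem 5.1

We prove the following by induction on $r$. For every $\eta'\in(0,1/2]$ there are a tuning and an $\varepsilon>0$ such that $\mathrm{err}_r\le\eta'$ and $\ell_r\le\eta'n$.

For $r=1$ this follows from $\mathrm{err}_1\lesssim\sqrt\varepsilon$. For the inductive step, choose the constants in Lemma B.3 in this order:

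1. $\Lambda$ large;
2. $\theta$, then $\delta$, then $\tau$ small;
3. $J$ large, then $h$ small;
4. the tuning of the lower orders, so that $\mathrm{err}_r$ and $\ell_r/n$ are small;
5. $\varepsilon$ small.

The second choice makes $\Lambda^{r+1}\sqrt{\mathsf B}$ small at $\varepsilon=0$. The third makes $\Lambda^{r+1}\tau^{-1}(J^{-1/4}+\sqrt{Jh})$ small. The fourth controls the last term of the lemma. The fifth controls the terms of $\mathsf B$ that contain $\varepsilon$, and ensures that $\theta,\delta,\tau,h\ge1/n$.

The look-back satisfies $\ell_{r+1}\le\ell_r+2(Jh+\delta)n$, so it too can be made small. This completes the induction.

Since $\ell_r\le n$, the range of $\langle\cdot\rangle$ contains that of $N$. Take $\eta'=\eta^2/p^r$. Markov's inequality and a union bound over $\alpha$ give the stated probability.

An estimate of order $r+1$ uses $J+1$ estimates of order $r$ and at most $n+2$ further passes. This gives the bound $Ln$.

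Finally, suppose $\rho(\theta)\le c_1\theta^{c_2}$. Every requirement above then bounds the new parameter by a constant times a product of powers of $\eta'$ and the earlier parameters. Since $\eta'\le1/2$, constants can be absorbed into powers of $\eta'$. By the same induction, every parameter can be taken to be a fixed power of $\eta'$, rounded up in the case of $J$. ∎

### B.5 Proof of Theorem 5.2

We first record a compactness fact. Let $\mathcal K$ be the set of standardised laws with $\int e^{c|v|}\,dG\le c'$, for fixed $c,c'>0$. For each $\eta''>0$ there is an $R$ with the following property. If $G\in\mathcal K$, and a standardised law $G'$ has cumulants up to order $R$ within $3/R$ of those of $G$, then $W_1(G,G')\le\eta''$.

Otherwise there are counterexamples $(G_R,G_R')$ for every $R$. Along a subsequence, $G_R$ converges weakly and in all moments to a law with a finite exponential moment. That law is determined by its moments, and the moments of $G_R'$ converge to them as well. So both sequences have the same weak limit. Their second moments are bounded, so $W_1(G_R,G_R')\to0$, a contradiction.

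Take $U$ as in Lemma B.3. By (i) and convexity, $\mathbb Ee^{|U|/p}\le2$. With probability at least $1-\eta/2$, the posterior expectation of $e^{|U|/p}$ at length $N$ is therefore at most $4/\eta$. Work on this event.

By Jensen's inequality, the same expectation for the centred vector is at most $16/\eta^2$. In particular, $\sigma=(\operatorname{tr}\Sigma_N)^{1/2}$ is at most $C_0s$ for some $C_0=C_0(p,\eta)$. Choose $R\ge2$ from the compactness fact with

$$c=\eta/(8p),\qquad c'=16/\eta^2,\qquad\eta''=\eta/(2C_0).$$

Apply Theorem 5.1 separately to each order up to $R$. With probability at least $1-\eta/2$, all these cumulants are estimated within $\eta_0s^{|\alpha|}$. Here $\eta_0\le\eta$ may be any positive number depending on $(p,\eta)$. This gives the claim for $\hat\Sigma_N$. For small $\eta_0$, it also ensures that the error in the mean and $|\hat\sigma-\sigma|$ are each at most $\eta s/8$.

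If $\sigma\le\eta s/8$, then $W_1(\hat\Pi_N,\Pi_N)\le\eta s/8+\hat\sigma+\sigma\le\eta s$.

Otherwise the standardised posterior $G$ belongs to $\mathcal K$, and $\sigma/s\in[\eta/8,C_0]$. For small $\eta_0$, the numbers $\hat\kappa_\alpha/\hat\sigma^{|\alpha|}$ are then within $1/R$ of the cumulants of $G$. By Step 4, the cumulants of $\hat G$ are within $3/R$ of those of $G$. Hence

$$W_1(\hat\Pi_N,\Pi_N)\le\eta s/8+|\hat\sigma-\sigma|+\sigma W_1(\hat G,G)\le\eta s.\qquad∎$$

### B.6 Proof of Proposition 5.3

We use two criteria. First, for any estimator $\hat f$ based on $Z_{1:n}$,

$$|f-g_n|\le|f-\hat f|+\mathbb E\big[|f-\hat f|\mid Z_{1:n}\big].$$

By the Cauchy–Schwarz and Jensen inequalities, (i) follows from $\mathbb E\exp(2|f(X)-\hat f(X)|/s)\le2$.

Second, let $V$ be an affine subspace of $L^2(\nu)$ determined by $Z_{1:n}$. The variational characterisation of eigenvalues gives

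$$\mathbb E\sum_j\min(\lambda_j,\theta/n)\le\mathbb E\big[\theta\dim V/n+\operatorname{dist}^2(f,V)\big].\tag{B.8}$$

(a) Let $V$ consist of the piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on cubes of side $l=1/\lceil(n/\theta)^{1/(2\beta+d)}\rceil$. Its dimension is $O(l^{-d})$, and it approximates $\mathcal H$ uniformly within $O(l^\beta)$. So (B.8) is $O((\theta/n)^\gamma)$.

For (i), take $\theta=1$. Let $\Psi$ be the kernel of the projection onto $V$ with respect to Lebesgue measure, and let $\nu'$ be the density of $\nu$. Set

$$\hat f(x)=\frac1n\sum_{i\le n}\Psi(x,X_i)\,\mathbf 1_A(Y_i)/\nu'(X_i).$$

The function $\Psi(x,\cdot)$ is $O(l^{-d})$ and is supported on one cube. Given $f$, the bias is therefore $O(l^\beta)$, and each summand has size and variance $O(l^{-d})$. Both $l^{2\beta}$ and $l^{-d}/n$ are $O(n^{-\gamma})$. Bernstein's inequality gives the required exponential moment with $s^2=Cn^{-\gamma}$.

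(b) Take $\hat f=f_{\hat\vartheta}$, and let $V$ be the tangent plane to the model at $\hat\vartheta$. Then $|f-\hat f|\le C|\vartheta-\hat\vartheta|$, which gives (i). Also $\operatorname{dist}(f,V)\le C|\vartheta-\hat\vartheta|^2$. So (B.8) is at most $d\theta/n+C/n^2$, which is $O(\theta/n)$ for $\theta\ge1/n$. ∎

### B.7 Proof of Theorem 6.1

Divide $[0,1]^d$ into $D=\lceil n^{1/(2\beta+d)}\rceil^d\ge n^{1-\gamma}$ equal cubes. In cube $j$, place a rescaled copy $\varphi_j$ of a fixed smooth bump with values in $[0,1]$. The bump equals one on the concentric cube of half the side, which we call its plateau.

Put $z=c_0u^{1/4}n^{-\gamma/2}$. For $w\in\{0,1\}^D$, let $\pi_w$ be the law of

$$f=\frac12+z\sum_jw_j\,\xi_j\,\varphi_j,$$

where the $\xi_j$ are independent uniform signs. For small $c_0\le1/20$, each $\pi_w$ is supported on $\mathcal H$. Pair every $\pi_w$ with the same network, $q\equiv1/2$.

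We use $\mathrm{KL}(\mathrm{Ber}(\tfrac12+y)\,\|\,\mathrm{Ber}(\tfrac12))\le4y^2$. Fix the signs and $k\le3n$. The divergence of the law of $Z_{1:k}$ with bump $j$ present from its law with that bump absent is at most

$$4kz^2/D\le12c_0^2\sqrt u .$$

This has two consequences. First, by convexity and Pinsker's inequality, changing $w_j$ changes the law of the data by at most $\sqrt6\,c_0$ in total variation.

Second, the same quantity bounds the mutual information between $\xi_j$ and the data given the other signs. By independence of the signs, it also bounds the unconditional mutual information. Pinsker's inequality then shows that $\bar\xi_j=\mathbb E[\xi_j\mid Z_{1:k}]$ satisfies $\mathbb E\bar\xi_j^2\le24c_0^2\sqrt u$. It follows that

$$\mathcal E_k\le4z^2\max_j\mathbb E\bar\xi_j^2\le96c_0^4\,u\,n^{-\gamma}.$$

Every pair therefore belongs to $\mathcal M_n(u)$.

Suppose $X^*$ lies in the plateau of cube $j$. If $w_j=0$, the posterior is the point mass at $1/2$. If $w_j=1$, it is supported on $1/2\pm z$, at $W_1$-distance $z$ from that point mass. Its variance is then $z^2(1-\bar\xi_j^2)$, which is at least $z^2/2$ except with probability $48c_0^2$.

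An estimate with $W_1$-error below $z/2$ thus identifies $w_j$. So does an estimate with variance error below $z^2/4$, outside the exceptional event. In either case, the two probabilities of a larger error, under $w_j=0$ and $w_j=1$, sum to at least

$$1-\sqrt6\,c_0-48c_0^2\ge1/2 .$$

The plateaus have total mass $2^{-d}$. Averaging over $X^*$, $N$ and a uniform $w$ gives an error probability of at least $2^{-d-2}$. This proves both lower bounds, and hence the necessity of $u_n\to0$.

If $u_n\to0$, apply Proposition 5.3(a) and Theorem 5.2 with $\eta\to0$ sufficiently slowly. This proves sufficiency. ∎

To see that (ii) cannot be dropped, take $z=s/3$ and let $D\to\infty$ at fixed $n$. Condition (i) holds because $e^{2/3}<2$. The excess loss tends to zero, while the same argument forces a $W_1$-error of at least $s/6$.

### B.8 Proof of Proposition 6.2

All predictions below lie in $[1/8,7/8]$. In that range the divergence is bounded by a constant times the squared error. We take $q_0=g_0$ in each case.

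(a) Put $q_k=g_k+(-1)^kz_k$, with $z_k=\min\{1/8,(k^{-1-\gamma}\log k)^{1/2}\}$. The estimate is at least

$$\frac14\sum_{n/2<k\le n}\big(q_k(X^*)-q_{k-1}(X^*)\big)^2\ge\frac18\sum_{n/2<k\le n}(z_k+z_{k-1})^2-\frac14\sum_{k>n/2}\Delta_k(X^*)^2 .$$

The first sum on the right has order $n^{-\gamma}\log n$. The second has expectation at most $\mathbb E\operatorname{tr}C_{\lfloor n/2\rfloor}$, which is $O(n^{-\gamma})$ by Proposition 5.3(a).

(b) Put $z_k=\min\{1/8,k^{-1/2}\log k\}$ and $M_k=\sum_{i\le k}\mathbf 1_{\mathcal X_0}(X_i)(Y_i-1/2)$. On $\mathcal X_0$, set $q_k=1/2+z_k$. Outside $\mathcal X_0$, set $q_k=g_k$ if $M_k\le\sqrt k\log k/8$, and $q_k=1/8$ otherwise.

Under the prior, Hoeffding's inequality bounds the probability of the last case by $\exp(-\log^2k/32)=O(1/k)$. This gives the stated excess loss.

In the rollout, the increment $M_{k+1}-M_k$ has conditional mean $z_k/2$. For large $n$, these means sum to at least $\sqrt{n'}\log n'/4$. The rest of $M_{n'}$, including $M_n$, has second moment at most $n'/4$. By Chebyshev's inequality, $M_{n'}>\sqrt{n'}\log n'/8$ with probability tending to one, uniformly in $n'\ge2n$.

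(c) Let the network delete every context row whose covariate equals the query, and then apply Bayes' rule. Since $\nu$ has no atoms, $\mathcal E_k=0$. Appending a row at the query never changes the prediction there, so the look-ahead variance is zero. ∎

## References

[1] S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka and F. Hutter. Transformers can do Bayesian inference. *ICLR*, 2022.

[2] N. Hollmann et al. Accurate predictions on small data with a tabular foundation model. *Nature*, 637, 2025.

[3] S. Fortini, K. Ng, S. Petrone, J. Rousseau and S. Wei. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596, 2026.

[4] M. Hülskamp, J. Kobialka, E. Sommer, T. Nagler and D. Rügamer. How well do prior-data fitted networks amortize Bayesian inference? arXiv:2610.13764, 2026.

[5] S. Fortini and S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. *Statistical Science*, 40, 2025.

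[6] M. Battiston and L. Cappello. Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967, 2026.

[7] S. Fortini and S. Petrone. Quasi-Bayes properties of a procedure for sequential learning in mixture models. *JRSS B*, 82, 2020.

[8] E. Fong, C. Holmes and S. G. Walker. Martingale posterior distributions. *JRSS B*, 85, 2023.

[9] K. Ng, E. Fong, D. T. Frazier, J. Knoblauch and S. Wei. TabMGP: Martingale posterior with TabPFN. *ICML*, 2026.

[10] A. A. Effiezal Aswadi, H. Ma and S. Wei. What does a Bayes-filtered transformer believe? A predictive Monte Carlo approach. arXiv:2607.17060, 2026.

[11] K. W. Zhang, T. Cai, H. Namkoong and D. Russo. Posterior sampling via autoregressive generation. arXiv:2405.19466, 2024.

[12] S. Strebl and T. Jahn. Looking one row ahead: Posterior uncertainty within tabular foundation models. arXiv:2612.26375, 2026.

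[13] D. D. Johnson, D. Tarlow, D. Duvenaud and C. J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*, 2024.

[14] J. T. Wang and R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

[15] L. Zhang, P. A. Mykland and Y. Aït-Sahalia. A tale of two time scales. *JASA*, 100, 2005.

[16] R. Giordano, T. Broderick and M. I. Jordan. Linear response methods for accurate covariance estimates from mean field variational Bayes. *NeurIPS*, 2015.

[17] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[19] R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 2020.
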